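\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\hth}{\hat\theta}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1:} \textit{#2}\par\noindent\underline{Proof of Step #1:} }

\begin{document}

\title{A Sharp Threshold for Parameter Drift in One-Step Adaptive Tracking\\ under Symmetric Disturbances: All-Pole Plants or Small Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the constant-gain gradient controller of Goodwin, Ramadge and Caines, with unit delay and all plant parameters unknown. The disturbances are bounded, independent, symmetric and persistent; white noise and impulse trains with random signs are examples. We treat plants without zeros at every adaptation gain in $(0,2)$, and identifiable minimum-phase plants when the reference is weak or the gain is small. In these cases the sign of one explicit average decides whether the estimates drift. If it is negative, they are almost surely recurrent and $O(\sqrt{\log k})$. If it is positive, large initial estimates grow like $\sqrt k$ with probability close to one, and tracking is lost. For identically distributed noise the criterion is a threshold on the power of the reference, and its order of richness plays no role. For impulse trains acting on a plant without zeros, the dwell time above which every persistent reference prevents drift equals the model order.
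\end{abstract}

\section{Introduction}

Adaptive controllers that run for a long time keep their adaptation gain away from zero. The basic discrete-time design of this kind is the normalized gradient controller of \cite{GRC,GS}, which tracks any bounded reference when there are no disturbances. With disturbances, gradient estimates can drift without bound and the loop can burst \cite{Egardt,Anderson,Sethares,Tsakalis}. A survey can be found in \cite{AF}.

Two remedies are standard. The first is to modify the adaptive law. In \cite{PLK}, mean-square stability is obtained with the help of parameter projection. In \cite{MS,SM}, projection onto a known compact set leads to linear-like bounds without excitation. The second remedy is to excite the plant. In \cite{NA}, an unmodified continuous-time law is shown to remain bounded if all parameters are excited at a level that is large relative to the disturbance, and in \cite{RY} excitation is used to bound the parameter error. Excitation of every parameter is rarely available, since set points and sinusoids have a low order of richness. Low orders have been studied for algorithms whose gain tends to zero \cite{KP} and for estimation within the excited subspace \cite{Cao}. Least-squares regulation with an estimated input gain is considered in \cite{Liu}.

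In \cite{VA}, Voit and Annaswamy use the unmodified gradient law on a bus that switches between a time-triggered and an event-triggered protocol. They assert boundedness under impulse disturbances for a reference of \emph{any} fixed order of richness $p\geq1$, provided that the dwell time between impulses exceeds an unspecified constant. This raises a question about the adaptive law itself: what must the reference and the dwell time supply to prevent drift, if they need not excite every parameter?

We answer this question for the unit-delay controller, which is the time-triggered controller of \cite{VA}, under bounded, independent, symmetric and persistent disturbances. The answer covers every gain when the plant has no zeros. For identifiable minimum-phase plants with zeros, it covers weak references and small gains. The disturbance inflates the squared norm of the estimate and the reference deflates it, and we show that the balance of two explicit rates governs the global behavior of the loop. When the reference prevails, the estimates are recurrent from every initial condition. With the usual lower bound on the estimated input gain, all signals then have bounded time averages of every order. When the disturbance prevails, the estimates can escape and the output stops responding to the reference. For identically distributed noise that can exceed the reference, they escape almost surely.

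Two consequences hold at unit gain for plants without zeros, of any order. A constant set point as large as the standard deviation of the white noise prevents drift, whereas a weak reference does not, however rich it is. Against impulses with random signs, an arbitrarily weak reference of order one suffices if the gaps between impulses exceed the model order, and this spacing cannot be reduced. To our knowledge, no sharp drift criterion for this controller has been published.

Our starting point is the observation of Becker, Kumar and Wei \cite{BKW} that, in regulation, a gradient update is orthogonal to the current estimate and therefore lengthens it. We also use the exponential drift method of \cite{Hajek} and the concentration inequality of \cite{Erdos}. No result of \cite{VA} is used.

Section \ref{sec:problem} formulates the problem and defines the drift rate. Section \ref{sec:main} states and proves the main result and derives the critical power and dwell time. Section \ref{sec:summary} gives a summary.

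\section{Problem Formulation}\label{sec:problem}

\subsection{The plant model}

Let $q^{-1}$ be the backward shift, let $m_1\geq1$ and $m_2\geq0$, and put $\alpha=\sum_{i=0}^{m_1-1}\alpha_iq^{-i}$ and $B=\sum_{i=0}^{m_2}b_iq^{-i}$. The plant is
\begin{equation}\label{eq:plant}
y(k+1)=\alpha\, y(k)+B\,u(k)+w(k+1)=\theta^{*\top}\Phi(k)+w(k+1),\qquad k\geq0,
\end{equation}
where
\[
\phi(k)=\big(y(k),\dots,y(k-m_1+1),u(k-1),\dots,u(k-m_2)\big)^\top,\qquad \Phi(k)=\big(\phi(k)^\top,u(k)\big)^\top\in\R^M .
\]
The vector $\theta^*$, whose last entry is $b_0$, is unknown. The output is to follow a deterministic reference $r$ with $|r(k)|\leq R$.

\begin{ass}\label{ass:plant}
$b_0\neq0$, and the roots of $\sum_i b_ix^{m_2-i}$ lie in the open unit disk. The polynomials $\alpha$ and $B$ are coprime, and $\alpha_{m_1-1}$ and $b_{m_2}$ are not both zero.
\end{ass}

The second sentence is what we mean by identifiability. If $m_2=0$, the assumption says only that $b_0\neq0$, and $m_1$ may be any upper bound on the plant order.

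\begin{ass}\label{ass:noise}
The variables $w(k)$, $k\geq 1$, are independent and symmetric, and $|w(k)|\leq W$. There are $T_w,w_0,p_0>0$ such that any $T_w$ consecutive instants contain an \emph{active} one, meaning an instant $k$ with $\Prob(|w(k)|\geq w_0)\geq p_0$.
\end{ass}

The distributions need not be identical. In particular, $w$ may vanish except at prescribed instants with bounded gaps. We write $\E_k$ and $\Prob_k$ for conditioning on $w(1),\dots,w(k)$.

\subsection{Baseline adaptive controller}

The input $u(k)$ and the estimate $\hth(k)$ are determined by \cite{GRC,GS}
\begin{align}
\hth(k)^\top\Phi(k)&=r(k+1),\label{eq:control}\\
\hth(k+1)&=\hth(k)+\frac{a\,\Phi(k)\,e(k+1)}{n(k)},\qquad n(k)=1+|\Phi(k)|^2,\quad e=y-r,\label{eq:update}
\end{align}
with a constant gain $a\in(0,2)$ and deterministic initial conditions. The choice in \cite{VA} is $a=1$.

Solving \eqref{eq:control} requires the last entry $\hat b(k)$ of $\hth(k)$ to be nonzero. We treat two versions together.
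\begin{itemize}
\item \emph{The unmodified law.} We consider only initial conditions for which, almost surely, $\hat b$ never vanishes. If the $w(k)$ have no atoms, then $\hat b(0)\neq0$ suffices, because each update either leaves $\hat b$ unchanged or is a nonconstant affine function of $w(k+1)$. In general, Lebesgue-almost every $\hth(0)$ qualifies. Indeed, for fixed $w$, $\hat b(k)$ is a rational function of $\hth(0)$. It is not identically zero, by \eqref{eq:bounded} below, and Fubini's theorem applies.
\item \emph{The law with a floor.} A number $b_{\min}$ with $0<b_{\min}\leq b_0$ is known, $\hat b(0)\geq b_{\min}$, and $\hat b$ is raised to $b_{\min}$ whenever \eqref{eq:update} takes it lower. The estimate can still grow without bound.
\end{itemize}

Let $z(k)=\theta^{*\top}\Phi(k)$. In formulas for the step from $k$ to $k+1$, the symbols $z,\Phi,n$ are evaluated at $k$, the symbols $r,w,e$ are evaluated at $k+1$, and $\Delta$ denotes the increment. Thus $e=z-r+w$. The letters $c,C$ denote positive constants that may change from line to line. They do not depend on time, on the state, or on a horizon $T$, while $C_T$ may depend on $T$. Since $|e|\leq C\sqrt n$, both versions satisfy
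\begin{equation}\label{eq:bounded}
|\Delta\hth|\leq C\quad\text{uniformly in }a .
\end{equation}

Eliminating $u(k)$ in favor of $z(k)$ gives
\begin{equation}\label{eq:inverse}
\phi(k+1)=F\phi(k)+Gz(k)+e_1w(k+1),
\end{equation}
where $e_1$ is the first unit vector. The nonzero eigenvalues of $F$ are plant zeros. Hence, for a suitable norm $\|\cdot\|$ and some $\lambda<1$,
\begin{equation}\label{eq:minphase}
\|\phi(k+1)\|\leq\lambda\|\phi(k)\|+C_0(1+|z|),\qquad c\,n\leq 1+\|\phi(k)\|^2+z^2\leq C\,n .
\end{equation}

\subsection{Sufficient richness and the drift rate}

\begin{definition}[\cite{BS}]
A sequence $r$ is \emph{sufficiently rich (SR) of order $p$} if the vectors $\xi(t)=(r(t+1),\dots,r(t+p))^\top$ satisfy $\sum_{t=k}^{k+T-1}\xi(t)\xi(t)^\top\geq cI$ for some $T$ and $c>0$ and for all $k$.
\end{definition}

Every nonzero constant is SR of order one. Let $\Phi^\circ$ be the regressor of the ideal \emph{regulator}, that is, of the loop $z\equiv0$ started from rest. It is given by $y^\circ=w$ and $Bu^\circ=-\alpha w$. Thus $\Phi^\circ(k)=\sum_{j<k}g_jw(k-j)$ with exponentially decaying $g_j\in\R^M$. This process is bounded and involves neither the reference nor the adaptive law.

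\begin{definition}
The \emph{drift rate} is
\begin{equation}\label{eq:gamma}
\gamma(k)=a^2\,\E\big[w(k+1)^2\big]\;\E\frac{|\Phi^\circ(k)|^2}{(1+|\Phi^\circ(k)|^2)^2}\;-\;a\,r(k+1)^2\;\E\frac{2+(2-a)|\Phi^\circ(k)|^2}{(1+|\Phi^\circ(k)|^2)^2}.
\end{equation}
Its upper and lower means are
\[
\Gamma^+=\lim_{T\to\infty}\sup_k\frac1T\sum_{t=k}^{k+T-1}\gamma(t),\qquad
\Gamma^-=\lim_{T\to\infty}\inf_k\frac1T\sum_{t=k}^{k+T-1}\gamma(t).
\]
\end{definition}

The limits exist by subadditivity. Put $v^*=\theta^*/|\theta^*|$. The next lemma says that the disturbance excites every direction except this one.

\begin{lemma}\label{lem:span}
If $v\neq\pm v^*$ is a unit vector, then $v^\top g_j\neq0$ for some $j$.
\end{lemma}

\begin{proof}
Write $v^\top\Phi=S_1y+S_2u$ with $\deg S_1\leq m_1-1$ and $\deg S_2\leq m_2$. If all $v^\top g_j$ vanish, then $S_1B=S_2\alpha$. By coprimeness, $(S_1,S_2)=Q\,(\alpha,B)$ for a polynomial $Q$. One of $\alpha$ and $B$ has full degree, so $Q$ is constant.
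\end{proof}

\section{The drift threshold}\label{sec:main}

\subsection{Large signals}

A small value of $\hat b$ can make the signals arbitrarily large in one step. The following bounded function accounts for such events. Given $L\geq1$, put
\[
h(k)=2/L\quad\text{if }\|\phi(k)\|\leq L,\qquad h(k)=1/\|\phi(k)\|\quad\text{otherwise}.
\]
Call step $k$ \emph{large} if $\max(\|\phi(k)\|,\|\phi(k+1)\|)>L$. On all other steps $\Delta h=0$.

\begin{lemma}\label{lem:large}
There are $L\geq1$, $\delta_0>0$ and $\lambda'\in(\lambda,1)$, independent of $a$, with the following properties.
\begin{enumerate}
\item[(i)] If $\rho\geq L$, $\|\phi(k)\|\leq\rho$ and $|z|\leq\delta_0\rho$, then $\|\phi(k+1)\|\leq\lambda'\rho$.
\item[(ii)] On every large step, $\Delta h\geq(C_1-z^2/4)/n$, where $C_1=1+(R+W)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\delta_0$ with $\lambda':=\lambda+2C_0\delta_0<1$, and let $L\geq1/\delta_0$. Then (i) follows from \eqref{eq:minphase}.

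For (ii), put $\rho=\max(\|\phi(k)\|,\|\phi(k+1)\|)>L$. If $|z|\leq\delta_0\rho$, then (i) gives $\rho=\|\phi(k)\|$ and $\Delta h\geq c/\rho$, while $C_1/n\leq C/\rho^2$. If $|z|>\delta_0\rho$, then $z^2/n\geq c$ and $z^2>\delta_0^2L^2$, while $\Delta h\geq-2/L$. These constants do not depend on $L$, so (ii) holds in both cases when $L$ is large enough.
\end{proof}

\subsection{Main Result}

\begin{thm}\label{thm:main}
Let Assumptions \ref{ass:plant} and \ref{ass:noise} hold. There is $R_0>0$, and for each bounded sequence $r_0$ that is SR of order one there is $a_0>0$, with the following property. Suppose that one of these conditions holds:
\begin{enumerate}
\item[(a)] $m_2=0$, with any bounded $r$ and any $a\in(0,2)$;
\item[(b)] $\sup|r|\leq R_0$, with any $a\in(0,2)$;
\item[(c)] $r=Ar_0$, with any $A\in[0,1]$ and $a\in(0,a_0]$.
\end{enumerate}
Then both versions of the controller \eqref{eq:control}--\eqref{eq:update} satisfy the following, with constants that do not depend on the initial condition.
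\begin{enumerate}
\item[(i)] If $\Gamma^+<0$, then almost surely $|\hth(k)|^2=O(\log k)$ and $\liminf_k|\hth(k)|\leq C$. With the floor, for every $\beta>0$ we also have
\[
\limsup_{k\to\infty}\frac1k\sum_{t<k}\big(|\Phi(t)|^\beta+|\hth(t)|^\beta\big)\leq C_\beta\quad\text{almost surely.}
\]
\item[(ii)] If $\Gamma^->0$, the event $\mathcal D=\{|\hth(k)|\to\infty\}$ has probability at least $1-Ce^{-c|\hth(0)|^2}$. Almost surely on $\mathcal D$,
\[
|\hth(k)|^2=\sum_{t<k}\gamma(t)+o(k),\qquad \frac{\hth(k)}{|\hth(k)|}\to v^*\text{ or }-v^*,\qquad y(k)-w(k)\to0 .
\]
If, in addition, every instant is active and $w_0>\sup|r|$, then $\Prob(\mathcal D)=1$.
\item[(iii)] Almost surely, $\limsup_k|\hth(k)|^2/k\leq\max(\Gamma^+,0)$.
\end{enumerate}
\end{thm}

The idea of the proof is as follows. A large estimate makes the right-hand side of \eqref{eq:control} negligible, so the controller acts as a fixed regulator determined by the direction of $\hth$. By symmetry, the signals of that loop are uncorrelated with the reference, and the direction turns toward $\theta^*$. Along $\theta^*$, the mean increment of $|\hth|^2$ is $\gamma$. Most of the work concerns directions whose regulator is unstable or not realizable.

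\medskip
\noindent\textit{Proof of Theorem \ref{thm:main}:} Define
\[
X=|\hth|^2,\qquad Y=\theta^{*\top}\hth+ah,\qquad Z^\pm=X\pm2\kappa Y,
\]
where $\kappa$ will be large. The functions $Z^\pm$ equal $|\hth|^2+O(1+|\hth|)$ and are bounded below. Let $f\in[0,C]$ be the amount added by the floor in a step, with $f=0$ if there is no floor. From \eqref{eq:control} and \eqref{eq:update},
\begin{align}
\Delta X&=\frac{2a\,re}{n}+\frac{a^2|\Phi|^2e^2}{n^2}+f(2b_{\min}-f),\label{eq:dX}\\
\Delta Y&=\frac{a\,ze}{n}+a\,\Delta h+b_0f.\label{eq:dY}
\end{align}
Both increments are bounded. The proof has five stages.

\medskip
\noindent\textsc{Stage 1:} Large steps move $Z^+$ up and $Z^-$ down, and every burst ends.

\noindent\textsc{Stage 2:} For large estimates away from $\pm v^*$, $Y$ increases in the mean.

\noindent\textsc{Stage 3:} For large estimates, the mean increments of $Z^\pm$ are controlled by $\Gamma^\mp$.

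\noindent\textsc{Stage 4:} Statements (i) and (iii) hold.

\noindent\textsc{Stage 5:} Statement (ii) holds.

\step{1-1}{There is $\kappa_0$ such that, for $\kappa\geq\kappa_0$, every large step satisfies
\begin{equation}\label{eq:largestep}
\Delta Y\geq a\,\frac{1+z^2/4}{n},\qquad|\Delta X|\leq\kappa_0\Delta Y,\qquad\pm\Delta Z^\pm\geq\kappa\,\Delta Y .
\end{equation}
Moreover, $\|\phi(k)\|\leq L$ infinitely often.}
We have $ze\geq z^2/2-(R+W)^2/2$. Lemma \ref{lem:large}(ii) and \eqref{eq:dY} therefore give $\Delta Y\geq a(1+z^2/4)/n+b_0f$. By \eqref{eq:dX}, $|\Delta X|\leq C((1+z^2)/n+f)$. This proves \eqref{eq:largestep}.

Suppose that all steps from some time on are large. Since $Z^-$ is bounded below, $\sum(1+z^2)/n<\infty$. Thus $n\to\infty$ and $z=o(1+\|\phi\|)$. But then $\phi$ and $n$ are bounded by \eqref{eq:minphase}, a contradiction.

\medskip
For a unit vector $v$, say that the loop is in $\mathcal N(v,\delta)$ at time $k$ if
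\[
\|\phi(k)\|\leq L,\qquad|\hth(k)|>1/\delta,\qquad\big|\hth(k)/|\hth(k)|-v\big|<\delta .
\]
In that case \eqref{eq:control} and \eqref{eq:bounded} give
\begin{equation}\label{eq:frozen}
|v^\top\Phi(t)|\leq CT\delta\,(1+|\Phi(t)|),\qquad k\leq t<k+T .
\end{equation}
If the last entry of $v$ is nonzero, the plant together with $v^\top\Phi=0$ is a linear system with state $\phi$, which we call the \emph{frozen loop}. By \eqref{eq:frozen}, for fixed $T$ and $\delta\to0$, the true trajectory on $[k,k+T]$ approaches that of the frozen loop, uniformly in $k$, $\phi(k)$ and $w$. Call $v$ \emph{stable} if its frozen loop exists and is exponentially stable. The stable directions form an open set, which contains $\pm v^*$ by \eqref{eq:inverse}.

Stage 2 shows that, under (a) or (b), each unit vector $v\neq\pm v^*$ admits $T,\delta,\mu>0$ such that
\begin{equation}\label{eq:turn}
\E_k\big[Y(k+T)-Y(k)\big]\geq\mu\quad\text{whenever the loop is in }\mathcal N(v,\delta)\text{ at time }k.
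\end{equation}
Sums without limits run over the steps $k,\dots,k+T-1$. Since $h$ is bounded, the left side of \eqref{eq:turn} is at least $a\,\E_k\sum z(z-r)/n-C$.

\step{2-1}{Let $v\neq\pm v^*$. There are $T,\delta,\mu>0$, independent of $a$, such that in $\mathcal N(v,\delta)$ we have $\E_k\sum(z-r')^2/n\geq\mu$ for all deterministic sequences $r,r'$ bounded by $R$.}
By Lemma \ref{lem:span}, choose $j$ with $v^\top g_j\neq0$. Let $T=T_w+j+1$, let $s\in(k,k+T_w]$ be active, and put $t=s+j$.

Consider the event that the sum is at most $\varepsilon^2$, with $\varepsilon$ small. On this event $|z-r'|\leq\varepsilon\sqrt n$ at each step. Induction using \eqref{eq:minphase} shows that $\Phi$ is bounded and $|z-r'|\leq C\varepsilon$ on the interval. By \eqref{eq:inverse}, $\Phi(t)$ is then the sum of a vector known at time $k$, the vector $\sum_{i<t-k}g_iw(t-i)$, and an error $O(\varepsilon)$. Hence, by \eqref{eq:frozen}, the variable $\sum_{i<t-k}(v^\top g_i)w(t-i)$ lies in an interval of length $C(\varepsilon+\delta)$ that is known at time $k$.

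Choose $\varepsilon$ and $\delta$ so that this length is less than $2w_0|v^\top g_j|$. Given $|w(s)|\geq w_0$ and the other disturbances, at most one of the two signs of $w(s)$ puts the variable in the interval. The event therefore has probability at most $1-p_0/2$, and we can take $\mu=\varepsilon^2p_0/2$.

\step{2-2}{Inequality \eqref{eq:turn} holds for every stable $v\neq\pm v^*$.}
In the frozen loop, $\Phi$ is bounded. It is the sum of an exponentially decaying free response and a linear function of $w(k+1),w(k+2),\dots$, which has a symmetric distribution. The map $\Phi\mapsto z/n$ is odd and Lipschitz. Hence $\E_k[z/n]$ decays exponentially, and
\begin{equation}\label{eq:odd}
\Big|\E_k\sum rz/n\Big|\leq C .
\end{equation}
The impulse response from $w$ to $z$ has a nonzero term, say at lag $j$. Otherwise the impulse response of $\Phi$ would be $(g_i)$, and all $v^\top g_i$ would vanish. Thus $\E_kz(s+j)^2\geq c$ for each active $s>k$, and $\E_k\sum z^2/n\geq cT-C$. Take $T$ large and then $\delta$ small.

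\step{2-3}{For a suitable $R_0$, condition (b) implies \eqref{eq:turn} for every $v$ that is not stable.}
Take $R=1$. The directions in question form a compact set that excludes $\pm v^*$. Cover it by finitely many of the neighborhoods from Step 2-1, with constants $T_i,\mu_i$ and with $r'=0$. By Lemma \ref{lem:large}, $\Delta h\geq-z^2/(4n)$ on every step. The conditional mean of $\Delta Y$ is therefore at least
\[
a\,\frac{z(z-r)-z^2/4}{n}\geq a\Big(\frac{z^2}{2n}-r^2\Big).
\]
It suffices to take $R_0\leq1$ with $R_0^2\leq\min_i\mu_i/(4T_i)$.

\step{2-4}{Under (a), inequality \eqref{eq:turn} holds if the frozen loop exists but is not exponentially stable.}
The frozen loop is $\phi(t+1)=F_v\phi(t)+e_1w(t+1)$ with a companion matrix $F_v$, so $(F_v,e_1)$ is controllable. Let $l$ be a left eigenvector for an eigenvalue $x$ with $|x|\geq1$. Then $le_1\neq0$ and
\[
l\phi(t)=x^{t-k}\,l\phi(k)+le_1\sum_{s=k+1}^{t}x^{t-s}w(s).
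\]
In either the real or the imaginary part, at least half of the active instants have coefficients of modulus at least $|le_1|/2$.

We use the following result of Erd\H{o}s \cite{Erdos}. If at least $N$ terms of a real sum with independent fair signs have modulus at least $c$, then the sum falls in any given interval of length $c$ with probability $O(N^{-1/2})$. Apply it conditionally on the moduli $|w(s)|$. It follows that $|\phi(t)|\to\infty$ in probability as $t-k\to\infty$, uniformly in $k$ and $\phi(k)$. Consequently $\E_k\sum(1+|rz|)/n=o(T)$.

In the frozen loop $n\leq C(1+\|\phi\|)^2$. So \eqref{eq:minphase} yields
\[
\log\frac{1+\|\phi(t+1)\|}{1+\|\phi(t)\|}\leq\lambda-1+C\,\frac{1+|z|}{\sqrt n}\leq-c+C\,\frac{1+z^2}{n}.
\]
Summation gives $\sum(1+z^2)/n\geq cT-C$. Hence $\E_k\sum z(z-r)/n\geq cT-o(T)$. Take $T$ large and then $\delta$ small.

\step{2-5}{Under (a), inequality \eqref{eq:turn} holds if the last entry of $v$ is zero.}
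Move the time origin to $k$. We have $v^\top\Phi(t)=\sum_{i=j}^{m_1-1}v_iy(t-i)$ for some $j$ with $v_j\neq0$. Put $H(t)=1+\max_{-m_1<s\leq t}|y(s)|$, so that $H(0)\leq C$. The plant equation gives $1+|\Phi(t)|\leq CH(t+1)$, and \eqref{eq:frozen} becomes
\begin{equation}\label{eq:relation}
\Big|\sum_{i\geq j}v_iy(t-i)\Big|\leq C_T\,\delta\,H(t+1),\qquad 0\leq t<T.
\end{equation}
Solving recursively for $y(t-j)$, we obtain
\begin{equation}\label{eq:growth}
H(s)\leq C_T\big(1+\delta H(s+j+1)\big),\qquad0\leq s<T-j .
\end{equation}

Let $\nu$ be the first $s\geq1$ with $|\sum_{i\geq j}v_iy(s+j-i)|\geq|v_j|w_0$. This sum equals $v_jw(s)$ plus a quantity known at time $s-1$. At each active instant the inequality thus holds with conditional probability at least $p_0/2$, so $\E_k\nu\leq2T_w/p_0$.

If $\nu+j<T$, then $H(\nu+j+1)\geq1/(C_T\delta)$ by \eqref{eq:relation}. For small $\delta$, \eqref{eq:growth} then gives
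\[
H(s+j+1)\geq2^{j+1}H(s)\qquad\text{for }\nu+j+1\leq s<T-j.
\]
So one of the steps $t=s,\dots,s+j$ at least doubles $H$, and hence has $|y(t+1)|\geq H(t)\geq1/(C_T\delta)$. At that step $|z|\geq H(t)/2$, so $z^2/n\geq c$. Also $y(t+1)$ is an entry of $\phi(s+j+1)$, because $j<m_1$, so $\|\phi(s+j+1)\|>L$.

All steps from $\nu+2j+2$ to $T-1$ are therefore large. By \eqref{eq:largestep}, none of them lowers $Y$, and one in every $j+1$ raises it by $c$. Each earlier step lowers $Y$ by at most $C$. Thus $Y(T)-Y(0)\geq cT-C(\nu+1)$, whatever the value of $\nu$. Taking expectations, with $T$ large and then $\delta$ small, completes Stage 2.

\step{3-1}{There is $C_2$ such that the following holds for all small $\delta_1$ and all $T$. If $\|\phi(k)\|\leq L$, the direction of $\hth(k)$ is within $\delta_1$ of $\pm v^*$, and $|\hth(k)|$ is large enough in terms of $T$, then
\[
\E_k[Y(k+T)-Y(k)]\geq-C_2,\qquad\Big|\E_k[X(k+T)-X(k)]-\sum\gamma\Big|\leq C_2(1+\delta_1T).
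\]}
The floor is inactive because $|\hat b|$ is large. Freeze the loop at the direction of $\hth(k)$. For large $|\hth(k)|$, this changes the sums of the right-hand sides of \eqref{eq:dX} and of $aze/n$ by at most $1$.

The frozen loop differs by $O(\delta_1)$ from the loop $z\equiv0$, so it is exponentially stable, uniformly in the direction. The first claim follows from \eqref{eq:odd}.

For the second claim, let $\Psi(t)=\sum_{i<t-k}g_iw(t-i)$, which is independent of the past at time $k$. Both the frozen regressor and $\Phi^\circ(t)$ are within $C(\lambda'^{\,t-k}+\delta_1)$ of $\Psi(t)$. With $f=0$, the right-hand side of \eqref{eq:dX} is Lipschitz in $\Phi$ on bounded sets. At $\Phi=\Phi^\circ(t)$ we have $e=w-r$, and its mean is exactly $\gamma(t)$.

\step{3-2}{Assume (a) or (b), and let $\varepsilon>0$. For all sufficiently small $\delta_1$, and then all sufficiently large $\kappa$, there are $\Lambda$ and a bounded block length $T=T(\hth(k))\geq1$ with the following property. If $\|\phi(k)\|\leq L$ and $|\hth(k)|\geq\Lambda$, then
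\begin{equation}\label{eq:drift}
\E_k[Z^-(k+T)-Z^-(k)]\leq(\Gamma^++\varepsilon)T,\qquad\E_k[Z^+(k+T)-Z^+(k)]\geq(\Gamma^--\varepsilon)T .
\end{equation}
If also the direction of $\hth(k)$ is at distance at least $\delta_1$ from $\pm v^*$, the mean increment of $Y$ over the block is at least a fixed $\mu>0$.}
Let $C_2\delta_1\leq\varepsilon/3$. Cover the directions at distance at least $\delta_1$ from $\pm v^*$ by finitely many of the neighborhoods in \eqref{eq:turn}. Give each such direction the block length of the first neighborhood that contains it. These blocks have bounded length and raise $Y$ by at least a fixed $\mu$ in the mean. Since $\Delta X$ is bounded, they satisfy \eqref{eq:drift} for all large $\kappa$.

For the remaining directions use Step 3-1. Choose $T$ so large that $(1+2\kappa)C_2\leq\varepsilon T/3$ and that all $T$-step averages of $\gamma$ lie in $[\Gamma^--\varepsilon/3,\Gamma^++\varepsilon/3]$. Finally choose $\Lambda$ large.

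\step{3-3}{Assume (c) but not (b). For a suitable $a_0$ we have $\Gamma^+<0$. Moreover, $Z=|\hth-\theta^*|^2-ah$ does not increase on large steps, and its mean increment is at most $-c$ over blocks of bounded length that start with $\|\phi\|\leq L$ and $|\hth|\geq\Lambda$.}
Take $R=\sup|r_0|$ and $a_0\leq1$. Here $A\geq R_0/R$, so $r$ is SR of order one uniformly in $A$. Since $\Phi^\circ$ is bounded, $\gamma\leq a^2W^2-c\,ar^2$ with $c$ independent of $a$. Hence $\Gamma^+<0$ for small $a$.

The floor does not increase $|\hth-\theta^*|$, so
\[
\Delta|\hth-\theta^*|^2\leq\frac{-2a(z-r)e+a^2e^2}{n}\leq a\,\frac{w^2-(z-r)^2}{n}.
\]
The last bound and Lemma \ref{lem:large}(ii) give $\Delta Z\leq0$ on large steps. The lemma also gives $\Delta h\geq-(z-r)^2/(2n)$ on every step. By the first bound, the conditional mean of $\Delta Z$ is then at most $-a(z-r)^2/(2n)+a^2W^2$.

Every unit vector $v$ admits $T,\delta,\mu$, independent of $a$ and $A$, with $\E_k\sum(z-r)^2/n\geq\mu$ in $\mathcal N(v,\delta)$. For $v\neq\pm v^*$ this is Step 2-1 with $r'=r$. For $v=\pm v^*$ it holds because the frozen loop has $z=0$ and bounded $n$, and $r$ is SR of order one. Take a finite cover of the sphere and require $a_0\leq\min_i\mu_i/(4W^2T_i)$.

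\medskip
We now divide time into \emph{cycles}. Put $T=1$ when $|\hth|<\Lambda$. Let $\tau_0$ be the first time with $\|\phi\|\leq L$, and let $\tau_{j+1}$ be the first such time at or after $\tau_j+T(\hth(\tau_j))$. These stopping times are finite by Step 1-1. Cycle $j$ consists of one block, possibly followed by large steps. The steps before $\tau_0$ are large as well. From now on a subscript $j$ denotes evaluation, or conditioning, at $\tau_j$.

\step{4-1}{The statements about $\hth$ in the first sentence of (i) hold, and so does (iii).}
Let $\Gamma^+<0$. Take $Z=Z^-$ with $\varepsilon=|\Gamma^+|/2$ under (a) or (b), and the function $Z$ of Step 3-3 otherwise. Then $Z_0\leq Z(0)$. Also $Z_{j+1}-Z_j$ is at most the increment of $Z$ over the block, which is bounded and has conditional mean at most $-c$ when $|\hth_j|\geq\Lambda$. Expanding the exponential to second order gives, for some $\eta>0$ and $\varrho<1$,
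\[
\E_j\,e^{2\eta Z_{j+1}}\leq\varrho^2e^{2\eta Z_j}+C .
\]
Thus $U_j=e^{\eta Z_j}$ is bounded in mean square, and the Borel--Cantelli lemma gives $Z_j=O(\log j)$. Throughout cycle $j$ we have $Z\leq Z_j+C$, and $\tau_j\geq j$. Hence $|\hth(k)|^2=O(\log k)$.

By Jensen's inequality, $\E_jU_{j+1}\leq\varrho U_j+C$. The strong law for martingale differences that are bounded in mean square now gives
\begin{equation}\label{eq:average}
\limsup_{J\to\infty}\frac1J\sum_{j<J}U_j\leq\frac{C}{1-\varrho}\quad\text{almost surely.}
\end{equation}
In particular, $\liminf|\hth(k)|\leq C$.

Statement (iii) remains to be shown only when $\Gamma^+\geq0$. Then (a) or (b) holds, by Step 3-3. Sum the first inequality of \eqref{eq:drift} from the last cycle before time $k$ that began with $|\hth|<\Lambda$, or from cycle $0$ if there is none. The partial sums of the centered block increments are $o(k)$ almost surely. So $Z^-(k)\leq(\Gamma^++\varepsilon)k+o(k)$, and $\varepsilon$ is arbitrary.

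\step{4-2}{With the floor, the time averages in (i) are bounded.}
Let $K_j$ be $2$ plus the maximum of $|\hth|$ on $[\tau_j,\tau_{j+1}]$. Then $K_j^2\leq C(1+|Z_j|)$. Because of the floor, $|u|\leq CK_j(1+\|\phi\|)$. So no step of the cycle multiplies $1+\|\phi\|$ by more than $CK_j$.

After the block, $Y$ can increase by at most $CK_j$. By \eqref{eq:largestep}, at most $CK_j$ of the steps after the block have $|z|>\delta_0\|\phi\|$. All other steps after the block start from $\|\phi\|>L$ and contract $\|\phi\|$ by the factor $\lambda'$. Hence the length of the cycle and the maximum of $\log(1+|\Phi|)$ on it are both at most $CK_j\log K_j$.

The sum of $|\Phi|^\beta+|\hth|^\beta$ over the cycle is therefore at most $\exp(C_\beta K_j\log K_j)\leq C_\beta'U_j$. Now use \eqref{eq:average} and $\tau_j\geq j$.

\medskip
In Stage 5 we have $\Gamma^->0$, so (a) or (b) holds. We use Step 3-2 with $\varepsilon=\Gamma^-/2$.

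\step{5-1}{$\Prob(\mathcal D)\geq1-Ce^{-c|\hth(0)|^2}$. Almost surely on $\mathcal D$, $cj\leq|\hth_j|^2\leq Cj$ for large $j$.}
Choose $Z_*$ such that $Z^+\geq Z_*$ implies $|\hth|\geq\Lambda$. The difference $Z^+_{j+1}-Z^+_j$ is at least the block increment, which is bounded and has conditional mean at least $c$ when $Z_j^+\geq Z_*$. For small $\eta$, the sequence $e^{-\eta Z_j^+}$, stopped when $Z_j^+<Z_*$, is a supermartingale. Since $Z_0^+\geq Z^+(0)$, it is stopped with probability at most $e^{-\eta(Z^+(0)-Z_*)}$.

If $Z_j^+\geq Z_*$ for all large $j$, the strong law for bounded martingale differences gives $Z_j^+\geq cj$ eventually. Within cycle $j$ we have $Z^+\geq Z_j^+-C$, so $\mathcal D$ occurs. The upper bound on $|\hth_j|^2$ holds because $Z^-$ rises by at most $C$ per cycle.

\step{5-2}{The three asymptotic statements in (ii) hold almost surely on $\mathcal D$.}
Put $\chi=Y/(|\theta^*||\hth|)$. On $\mathcal D$ it differs by $o(1)$ from the cosine of the angle between $\hth$ and $\theta^*$. Fix $\ell_0<1$ close to $1$. Construct the cycles with $\delta_1$ so small that, for large estimates, $|\chi|\leq\ell_0$ places the direction at distance at least $\delta_1$ from $\pm v^*$. The event $\mathcal D$ does not depend on this construction.

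For $|\ell|<\ell_0$, let $\psi^\ell=Y-\ell|\theta^*||\hth|$. One step changes $|\hth|$ by at most $|\Delta X|/|\hth|$. So, on $\mathcal D$, a block changes $|\hth|$ by $o(1)$, and by \eqref{eq:largestep} $\psi^\ell$ is eventually nondecreasing on large steps.

By Azuma's inequality, the sum of the centered block increments of $Y$ over cycles $i,\dots,j-1$ is below $-\mu(j-i)/4-i^{1/4}$ with probability at most $\exp(-c(j-i)-ci^{1/4})$. This is summable over all pairs $i<j$. Hence, almost surely on $\mathcal D$, for all large $i$ and all $j>i$,
\begin{equation}\label{eq:run}
|\chi_i|,\dots,|\chi_{j-1}|\leq\ell_0\quad\Longrightarrow\quad\psi^\ell_j-\psi^\ell_i\geq\mu(j-i)/2-i^{1/4}.
\end{equation}
Since $\psi_j^\ell=O(\sqrt j)$, it follows that $|\chi_j|>\ell_0$ infinitely often.

Next, let $-\ell_0<\ell<\ell'<\ell_0$, and consider a late downcrossing of $[\ell,\ell']$. This means that $\chi_{i-1}\geq\ell'$, $\chi_j\leq\ell$, and all values in between lie in $(\ell,\ell')$. In one cycle $\psi^{\ell'}$ drops by at most $C$, so $\chi_i\geq\ell'-o(1)$. Hence $i<j$ and $\psi_i^\ell\geq c(\ell'-\ell)\sqrt i$, whereas $\psi_j^\ell\leq0$. This contradicts \eqref{eq:run}. Therefore $\chi_j$, truncated to $[-\ell_0,\ell_0]$, converges, and its limit is $\pm\ell_0$.

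As $\ell_0$ is close to $1$, \eqref{eq:control} gives $|z|\leq\delta_0L$ in late blocks for as long as $\|\phi\|\leq L$. By Lemma \ref{lem:large}(i), $\|\phi\|$ then stays at most $L$, and each late cycle is just its block. Thus $\liminf_k|\chi(k)|\geq\ell_0$. Let $\ell_0\to1$ along a sequence. The increments of the direction tend to zero, so the direction converges to $v^*$ or to $-v^*$.

Now \eqref{eq:control} and the boundedness of $\phi$ give $z\to0$, that is, $y-w\to0$. By \eqref{eq:inverse}, $\Phi-\Phi^\circ\to0$, and the floor is eventually inactive. Up to $o(1)$, $\Delta X$ is therefore \eqref{eq:dX} evaluated at $\Phi^\circ(k)$. These variables are bounded, have means $\gamma(k)$, and have exponentially decaying covariances. The strong law of large numbers gives $X(k)=\sum_{t<k}\gamma(t)+o(k)$.

\step{5-3}{If every instant is active and $w_0>\sup|r|$, then $\Prob(\mathcal D)=1$.}
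Take $\kappa$ so large that $w_0>(1+1/\kappa)\sup|r|$ and that the floor makes a nonnegative contribution to $\Delta Z^+$. Put $\zeta=r+\kappa z$. On a step that is not large, $\Phi$ is bounded and
\[
\Delta Z^+\geq\frac{2a\,\zeta e}{n}+\frac{a^2|\Phi|^2e^2}{n^2},\qquad e=\frac{\zeta}{\kappa}-\Big(1+\frac1\kappa\Big)r+w .
\]
Call a step \emph{favorable} if $|w|\geq w_0$ and $\zeta w\geq0$. This has conditional probability at least $p_0/2$, and it implies $\zeta e\geq0$ and $|e|\geq c$. So a favorable step that is not large raises $Z^+$ by at least $c|\Phi|^2$. By \eqref{eq:largestep} and \eqref{eq:minphase}, a large step never lowers $Z^+$, and it raises $Z^+$ by at least $c$ if it starts from $\|\phi\|\leq L$.

In a favorable step $k$, either $|z(k)|\geq w_0/2$ or $|y(k+1)|\geq w_0/2$. Thus two consecutive favorable steps starting from $\|\phi\|\leq L$ raise $Z^+$ by at least $c$. Afterwards $Z^+$ does not decrease until $\|\phi\|\leq L$ again. Since $Z^+$ is bounded below, any given level of $|\hth|$ is reached from every state with a probability that is bounded away from zero.

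Step 5-1 applies from any starting time, with the same constants. Hence $\Prob_k(\mathcal D)\geq c$ for all $k$, and L\'evy's zero--one law gives $\Prob(\mathcal D)=1$. \hfill$\square$

\subsection{Comments on the Main Result}

For white noise, the criterion depends on the reference only through its power.

\begin{cor}\label{cor:power}
In the setting of Theorem \ref{thm:main}, let the $w(k)$ be identically distributed with variance $\sigma^2$, and let $T^{-1}\sum_{t=k+1}^{k+T}r(t)^2\to P$ uniformly in $k$. With $\Phi^\circ$ in its stationary distribution, put
\[
P^*=a\sigma^2\,\frac{\E\big[|\Phi^\circ|^2(1+|\Phi^\circ|^2)^{-2}\big]}{\E\big[(2+(2-a)|\Phi^\circ|^2)(1+|\Phi^\circ|^2)^{-2}\big]},\qquad\text{so that}\quad 0<P^*<\frac{a\sigma^2}{2-a}.
\]
Then (i) applies if $P>P^*$, and (ii) applies if $P<P^*$. If $\Prob(|w(1)|>\sup|r|)>0$, then $|\hth(k)|^2/k\to\max(\Gamma^+,0)$ almost surely.
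\end{cor}

\begin{proof}
The expectations in \eqref{eq:gamma} converge to their stationary values. Hence $\Gamma^+=\Gamma^-$, and this number is a positive multiple of $P^*-P$. The last claim follows from (ii) and (iii).
\end{proof}

For example, let $y(k+1)=\alpha_0y(k)+b_0u(k)\pm W$ with independent fair signs, and let $a=1$. Then $P^*=W^2g/(2+g)$, where $g=W^2(1+\alpha_0^2/b_0^2)$. A set point with $r^2>P^*$ makes the estimates recurrent. For $r^2<P^*$ they diverge almost surely.

For impulse trains, the theorem determines the dwell time.

\begin{cor}\label{cor:dwell}
Let $m_2=0$, $b_0\neq0$ and $a\in(0,2)$. Let $w$ vanish except at prescribed instants with bounded gaps, where it takes independent symmetric values with $0<w_0\leq|w|\leq W$.
\begin{enumerate}
\item If all gaps exceed $m_1$, then (i) holds for every bounded reference that is SR of order one, however weak the reference and however large $W$.
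\item If all gaps are at most $m_1$, then (ii) holds for every reference with $\sup|r|$ small enough, whatever its order of richness.
\end{enumerate}
\end{cor}

\begin{proof}
Here $\Phi^\circ(k)$ is a linear function of $w(k),\dots,w(k-m_1+1)$ and contains these values as entries. In the first case $\Phi^\circ(k)=0$ whenever $k+1$ is an impulse time. The first term of \eqref{eq:gamma} therefore vanishes, and $\gamma(k)\leq-c\,r(k+1)^2$. In the second case that term is at least $c$ at every impulse after the first, while the second term has modulus at most $2a\sup|r|^2$.
\end{proof}

Corollary \ref{cor:dwell} confirms, in this stochastic setting, the expectation in \cite{VA} that a dwell time can replace full excitation. The conclusion of (i) cannot in general be strengthened to pathwise boundedness. The construction with favorable steps in Step 5-3 does not use the sign of $\Gamma^\pm$. Under the hypotheses of that step it shows that $\sup_k|\hth(k)|=\infty$ almost surely on both sides of the threshold.

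The theorem has the following limits. In (i), no bound on the signals is claimed without the floor. Recurrence is not decided when $\Gamma^-\leq0\leq\Gamma^+$. Longer delays, switching between protocols, and disturbances whose signs are chosen by an adversary are not treated. Plants with zeros also remain open when neither the gain nor the reference is small. For such plants, the two polynomials of a frozen controller can share a root on the unit circle. The disturbance does not reach the corresponding mode, which can then remain correlated with the reference, and the argument of Step 2-4 does not apply.

\section{Summary}\label{sec:summary}

We considered the one-step gradient adaptive controller with constant gain under bounded, independent, symmetric and persistent disturbances. For plants without zeros, and for identifiable minimum-phase plants with a weak reference or a small gain, the sign of the mean of the rate \eqref{eq:gamma} separates recurrence of the estimates from drift and loss of tracking. For white noise this gives an explicit critical reference power that does not depend on the order of richness. For impulse trains acting on plants without zeros, it gives a critical dwell time equal to the model order.

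\end{document}
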